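# Optimal block-weighted PCA for high dimensional samples with unknown correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a spiked eigenvector can be estimated when its energy varies across blocks of variables and the samples are correlated through an unknown matrix. The optimal alignment is given by a scalar fixed-point equation, and it is positive exactly when a product of two chi-square divergences exceeds one. It is attained, without knowledge of any model parameter, by a weighted principal component analysis (PCA) of a nonlinear function of the sample covariance matrix. For nonsingular correlation, no estimator does better. This strengthens a theorem of Couillet and McKay, which gives optimality among selections from a bounded number of blocks. Our result allows $o(N)$ blocks in dimension $N$, and this range cannot be extended.

*Keywords:* random matrix theory, PCA, block sparsity, correlated samples, minimax estimation.

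## 1. Introduction

When the number $N$ of variables is comparable to the number $n$ of samples, the dominant sample eigenvector is only partly aligned with its population counterpart. Below a threshold it is not aligned at all (Baik and Silverstein, 2006; Paul, 2007). Sparse methods restore consistency if the energy of the eigenvector lies on very few entries (Johnstone and Lu, 2009). Between these situations lie the eigenvectors whose energy is merely uneven across groups of variables.

Couillet and McKay studied this intermediate case in the model $Y=(I_N+\omega uu^*)^{1/2}XT^{1/2}$, where the sample correlation $T$ is unknown. Their BlockPCA algorithm applies PCA to a union of blocks of rows. Their Theorem 1 shows that it asymptotically finds the best union, provided the number of blocks is bounded and some union is above the PCA threshold. The theorem does not compare selection with other estimators.

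More is known for uncorrelated samples and a fixed number of blocks. Hong et al. (2023) and Baharav et al. (2025) found the optimal block weights. The latter authors also estimate these weights and show that selection can be far from optimal. Behne and Reeves (2022) proved that weighted PCA reaches the Bayes limit under Gaussian priors, and Zhang and Mondelli (2024) treated separable noise with known covariances. When $T$ is arbitrary and unknown, the samples cannot be whitened and these results do not apply.

A second line of work concerns additive spikes in rotationally invariant noise. Dudeja et al. (2024) filter the data with a function built from the spectral measure in the signal direction, and prove optimality within a class of iterative algorithms. We borrow this idea, and our fixed-point system is an analogue of their state evolution. Barbier et al. (2024) and Chen et al. (2026) derive corresponding Bayes limits by the replica method. In these works the signal prior and strength are known.

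In this article we solve the estimation problem in the model of Couillet and McKay, for any partition into $K=o(N)$ blocks. We define an explicit number $q_N$ and construct a data-driven estimator whose squared alignment with $u$ approaches $q_N$. No union of blocks needs to be above the PCA threshold. We then prove, for nonsingular $T$, that no estimator exceeds $q_N$, even one that is told $\omega$, the block energies and the eigenvalues of $T$. The gain can be as large as possible: in an example with correlated samples, every selection has vanishing alignment while $q_N$ is arbitrarily close to one. Finally, when $K$ is proportional to $N$, even the best selection may be out of reach of every estimator.

*Notation:* For an $N\times N$ matrix $D$ we write $\tau(D)=N^{-1}\operatorname{tr}D$, $\langle D\rangle=u^*Du$ and $D_\circ=D-\tau(D)I$. Eigenvalues are in non-increasing order. A *standard vector* has law $\mathcal N(0,I_N/N)$. For vectors, $o(1)$ refers to the Euclidean norm.

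## 2. Model and assumptions

We observe
$$Y=\Sigma^{1/2}XT^{1/2},\qquad \Sigma=I_N+\omega uu^*,\tag{1}$$
where $\|u\|=1$, $\omega>0$ is fixed, $X\in\mathbb R^{N\times n}$ has independent $\mathcal N(0,1)$ entries, and $N/n\to c\in(0,\infty)$. The spectral distribution of the deterministic matrix $T\succeq0$ converges to a compactly supported law $\nu\ne\delta_0$, and $\max_i\operatorname{dist}(\lambda_i(T),\operatorname{supp}\nu)\to0$.

The indices are partitioned into $K=o(N)$ given blocks of arbitrary sizes, with coordinate projections $P_1,\dots,P_K$. Set
$$p_k=\tau(P_k),\qquad a_k=\|P_ku\|^2,\qquad \Delta_N=\tfrac12\sum_k|a_k-p_k|,$$
and let $\mathcal D$ be the linear span of the $P_k$. The *alignment* of a unit vector $\hat u$ is $|u^*\hat u|^2$.

Let $S=YY^*/n$. There is a constant $C_0$ such that $\|S\|\le C_0$ outside an event of exponentially small probability. The law of $S$ is invariant under conjugation by the group $\mathbb G=\{U\in SO(N):Uu=u\}$.

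## 3. Results

We first define $q_N$. We then analyze a family of weighted and filtered PCA matrices, uniformly over the family, and use it to estimate $\omega$ and the $a_k$. The same analysis yields a bound on all estimators. Algorithm 1 and Theorem 1 collect the conclusions. Four technical lemmas are deferred to Section 6.

### 3.1. A deterministic benchmark

Let $W=XTX^*/n$. By Silverstein and Bai (1995), its spectral distribution converges a.s. to a law $\mu$ whose Stieltjes transform $m(z)=\int(\lambda-z)^{-1}d\mu(\lambda)$ satisfies
$$z=-\frac1m+\int\frac{r\,\nu(dr)}{1+crm}.\tag{2}$$
For $z=\lambda+i\eta$ with $\eta>0$, define
$$\psi_\eta(\lambda)=\frac{|1+\omega(1+zm(z))|^2}{1+\omega-\omega\eta|m(z)|^2/\operatorname{Im}m(z)}.\tag{3}$$

**Proposition 1.** *The function $\tilde m=m/(1+\omega(1+zm))$ is the Stieltjes transform of a law $\tilde\mu\ne\mu$. Almost surely, for every locally bounded and $\tilde\mu$-a.e. continuous $f$,*
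$$\tau(f(S))\to\int f\,d\mu,\qquad \langle f(S)\rangle\to\int f\,d\tilde\mu.$$
*The density $\psi=d\mu/d\tilde\mu$ exists. Both $\psi$ and $\psi_\eta$ are at most $L=(1+\omega/\sqrt c)^2$, and $\psi_\eta\to\psi$ holds $\tilde\mu$-a.e. as $\eta\downarrow0$. Moreover, $\tilde\mu$-a.e.,*
$$\psi(\lambda)=\frac{|1+\omega(1+\lambda m(\lambda+i0))|^2}{1+\omega}\quad(\lambda>0),\qquad \psi(0)=1+\omega(1-\mu\{0\}).\tag{4}$$

*Proof.* The matrix $S-W$ has rank at most two, which gives the first weak limit. The Sherman–Morrison formula gives $\langle(S-z)^{-1}\rangle=r/(1+\omega(1+zr))$ with $r=\langle(W-z)^{-1}\rangle$. Since $W$ is orthogonally invariant, $r\to m(z)$ a.s. This gives the second weak limit.

The imaginary part of (2) shows that $c\int r^2|m|^2|1+crm|^{-2}\nu(dr)<1$. By (2) and Cauchy–Schwarz, $|1+zm|\le c^{-1/2}$. The denominator in (3) is at least one, because $\eta|m|^2\le\operatorname{Im}m$. Hence $\psi_\eta\le L$. Direct computation gives $\psi_\eta=\operatorname{Im}m/\operatorname{Im}\tilde m$, so $\mu\le L\tilde\mu$. This ratio of Poisson integrals converges $\tilde\mu$-a.e. to $d\mu/d\tilde\mu$.

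The function $m$ extends continuously to $\mathbb R\setminus\{0\}$ (Silverstein and Choi, 1995). At $\tilde\mu$-almost every $\lambda>0$ we have $\liminf_{\eta\downarrow0}\operatorname{Im}\tilde m(\lambda+i\eta)>0$. At such a point, either the numerator of (3) tends to zero or $\operatorname{Im}m(\lambda+i0)>0$. Both cases give (4). The value at zero follows by comparing the limits of $-zm$ and $-z\tilde m$.

Finally, let $m_j=\int\lambda^jd\mu$. Expanding $\tilde m$ at infinity gives
$$\langle S_\circ\rangle\to\omega m_1>0,\qquad \langle(S^2)_\circ\rangle\to\omega\big(m_2+(1+\omega)m_1^2\big).\tag{5}$$
In particular $\tilde\mu\neq\mu$. ∎

For $s,t>0$, put
$$g(s)=\Big(\sum_k\frac{p_ka_k}{p_k+sa_k}\Big)^{-1}-1-s,\qquad h(t)=\Big(\int\frac{d\mu}{\psi+t}\Big)^{-1}-1-t,\tag{6}$$
and consider, for $\kappa\ge0$, the system
$$t=g(s)+\kappa,\qquad s=h(t)+\kappa.\tag{7}$$
Positive values of $\kappa$ are needed only in Section 3.4. By Lemma 1, the system has at most one positive solution. Denote it by $(s_N,t_N)$ when $\kappa=0$, and set $t_N=0$ if there is none. The benchmark is
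$$q_N=Q(t_N),\qquad Q(t)=1-\int\frac{d\mu}{\psi+t}.\tag{8}$$
Lemma 1 also shows that, if $\Delta_N>0$, then $q_N>0$ exactly when
$$\sum_k\frac{(a_k-p_k)^2}{p_k}\ \cdot\int\frac{(1-\psi)^2}{\psi}\,d\tilde\mu>1.\tag{9}$$
The second factor may be infinite. We shall attain $q_N$ under the hypothesis
$$\liminf_N q_N>0,\qquad 0<\liminf_N\Delta_N\le\limsup_N\Delta_N<1.\tag{10}$$
The condition on $\Delta_N$ says that the energy is neither evenly spread nor entirely concentrated on $o(N)$ entries. Its upper bound is automatic for a bounded number of equal blocks.

Given a positive solution of (7), define $\chi=(1+s+t-\kappa)^{-1}=1-Q(t)$ and the *oracle pair*
$$A=\frac1\chi\sum_k\frac{a_k}{p_k+sa_k}P_k,\qquad b=\frac{1}{\chi(\psi+t)}.\tag{11}$$
Then $\tau(A)=\int b\,d\mu=1$. For $D\in\mathcal D$ and bounded $f$,
$$\chi\big[\tau(DA)+s\langle DA\rangle\big]=\langle D\rangle,\qquad \chi\Big[\int fb\,d\mu+t\int fb\,d\tilde\mu\Big]=\int f\,d\tilde\mu.\tag{12}$$

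For any $A$ with $\tau(A)=1$, write
$$\alpha=\langle A_\circ\rangle,\qquad \sigma_A=\tau(A_\circ^2),\qquad v_A=\langle A^2\rangle-\langle A\rangle^2.$$
Define $\beta,\sigma_B,v_B$ in the same way for a second matrix $B$. For the oracle function $b$, use $\mu$ and $\tilde\mu$ in place of $\tau$ and $\langle\cdot\rangle$. Taking $D=I,A_\circ$ and $f=1,b-1$ in (12), we find that the oracle pair satisfies
$$s\alpha=t-\kappa,\quad \sigma_A+sv_A=\alpha,\qquad t\beta=s-\kappa,\quad \sigma_B+tv_B=\beta.\tag{13}$$

Suppose that $\kappa=0$ and (10) holds. Then $\alpha\beta=1$ and $\sigma_A\sigma_B\le1-\alpha tv_B$. By Lemma 1(c), $(s,t)$ stays in a compact subset of $(0,\infty)^2$. Since $\psi$ is not $\tilde\mu$-a.e. constant, $v_B$ is bounded below. Thus $\sigma_A\sigma_B$ stays bounded away from one.

### 3.2. Uniform control of weighted and filtered PCA

Call a pair $A\in\mathcal D$, $B=b(S)$ *$M$-admissible* if
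$$\tau(A)=\tau(B)=1,\quad 0\preceq A\preceq MI,\quad M^{-1}I\preceq B\preceq MI,\quad \sigma_A\sigma_B\le1-M^{-1}.$$
Associate with it the matrix
$$\Gamma=\Gamma(A,B)=A^{1/2}(I-B^{-1})A^{1/2}.$$
Let $\gamma$ be a standard vector independent of $Y$. For $\theta_1,\theta_2,d\in[-M,M]$, let $(w_1,w_2)$ be the unique solution of
$$w_1=d^2+\theta_2^2v_B+\sigma_Bw_2,\qquad w_2=d^2+\theta_1^2v_A+\sigma_Aw_1.\tag{14}$$

We need two properties. The first is a spectral gap, with constants $\delta,C>0$ depending only on $M$:
$$I-\Gamma\succeq\delta I-CA^{1/2}uu^*A^{1/2}.\tag{15}$$
The second is the existence of vectors $z_1,z_2$ such that
$$\begin{aligned}z_2&=d\gamma+\theta_1(A_\circ-\alpha I)u+A_\circ z_1+o(1),\\ z_1&=d\gamma+\theta_2(B_\circ-\beta I)u+B_\circ z_2+o(1),\end{aligned}\tag{16}$$
and
$$u^*Dz_i=o(1),\qquad \gamma^*Dz_i=d\,\tau(D)+o(1),\qquad z_i^*Dz_i=w_i\tau(D)+o(1).\tag{17}$$
For $i=1$, (17) is required uniformly over $D\in\mathcal D$ of bounded norm. For $i=2$, it is required for a prescribed finite family of bounded matrices $D=f(S)$.

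**Proposition 2.** *Fix $M$ and consider $M$-admissible pairs.*

*(a) Suppose that $A,\theta_1,\theta_2,d$ are deterministic, and that $b$ and the functions $f$ depend on the data only through the eigenvalues of $S$. Then (15) holds with probability tending to one, and (16)–(17) hold in probability.*

*(b) Take $d=0$ and $f(\lambda)=1,\lambda,\lambda^2$, and omit the relation involving $\gamma$. Almost surely, (15)–(17) hold for large $N$, uniformly over $\theta_1,\theta_2$ and all pairs for which $b$ is $\sqrt N$-Lipschitz on $[0,C_0]$.*

*Proof.* Write $S=US^0U^*$, where $U$ is Haar distributed on $\mathbb G$ and independent of $S^0$. Condition on $S^0$, with $\|S^0\|\le C_0$. Lemmas 2 and 3 give (a).

For (b), fix a small $\epsilon>0$. The parameters $(A^{1/2},b,\theta_1,\theta_2)$ have an $\epsilon$-net in the uniform norm, made of admissible points, of size $e^{O(K+\sqrt N)}=e^{o(N)}$. For each net point, consider the set of $U$ for which (15) holds and (16)–(17) can be met with errors at most $\epsilon$. The two lemmas apply to arbitrary deterministic sequences. Hence each such set has probability at least $1/2$ for large $N$, uniformly in the net point and in $S^0$.

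By concentration on $SO(N-1)$ (Meckes, 2019, Chapter 5), the Hilbert–Schmidt $\epsilon$-neighborhood of each set has probability at least $1-e^{-c'\epsilon^2N}$ for large $N$, with $c'>0$. By a union bound and Borel–Cantelli, $U$ eventually lies in all these neighborhoods. Moving $U$ and the parameters by $\epsilon$ changes every matrix and scalar in (15)–(17) by $O(\epsilon)$. The same $z_1,z_2$ therefore serve, with errors $O(\epsilon)$, and (15) holds with $\delta/2$. Let $\epsilon\downarrow0$ along a sequence. ∎

Put $x_i=\theta_iu+z_i$ and $e=A^{1/2}x_1$. Suppose that $\theta_2-\alpha\theta_1$ and $\theta_1-\beta\theta_2$ both equal $\theta_0+o(1)$, and let $y=\theta_0u+d\gamma$. Then (16) reads $x_2=A_\circ x_1+y+o(1)$ and $x_1=B_\circ x_2+y+o(1)$. Consequently,
$$Ax_1=Bx_2+o(1),\qquad (I-\Gamma)e=A^{1/2}y+o(1),\qquad u^*A^{1/2}e=\theta_1(1+\alpha)+o(1).\tag{18}$$

**Proposition 3.** *On the event of Proposition 2(b), the following hold along any subsequence and for any choice of pairs covered there.*

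*(a) If $\liminf\alpha\beta>1$, then $\lambda_1(\Gamma)>1$ eventually.*

*(b) If $1$ is an eigenvalue of $\Gamma$ for each $N$, then $\alpha\beta\to1$.*

*(c) Let $\alpha\beta\to1$, $\liminf\theta_1>0$ and $\theta_2=\alpha\theta_1+o(1)$. Then $\lambda_1(\Gamma)\to1$, $\lambda_2(\Gamma)\le1-\delta$, and the dominant eigenvector of $\Gamma$ is $\pm e/\|e\|+o(1)$.*

*Proof.* Since $\alpha\ge-1$ and $\beta\ge-1+1/M$, both are eventually positive in (a) and (c). For (a) and (b), take $\theta_1=1+\beta$ and $\theta_2=1+\alpha$, so that $\theta_0=1-\alpha\beta$. By (18),
$$e^*(I-\Gamma)e=(1-\alpha\beta)(1+\alpha)(1+\beta)+o(1),$$
which proves (a). If $\Gamma e'=e'$ and $\|e'\|=1$, then (15) gives $|u^*A^{1/2}e'|^2\ge\delta/C$, while (18) gives $(1-\alpha\beta)u^*A^{1/2}e'=o(1)$. This proves (b). In (c), (18) shows that $(I-\Gamma)e=o(1)$ and that $\|e\|$ is bounded below. Also $\lambda_2(\Gamma)\le1-\delta$ by (15). The claim follows. ∎

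### 3.3. Estimating the block energies

A *pilot* consists of a unit vector $x$, an estimate $\hat\varrho$ of $\varrho=|u^*x|^2$, and an estimate $\hat\omega$. From it we form
$$\hat a_k\propto\Big[p_k+\frac{\|P_kx\|^2-p_k}{\hat\varrho}\Big]_+,\qquad\sum_k\hat a_k=1.\tag{19}$$
We have $\sum_k|\hat a_k-a_k|\to0$ as soon as $\liminf\varrho>0$, $\hat\varrho-\varrho\to0$ and
$$\sum_k\big|\|P_kx\|^2-\varrho a_k-(1-\varrho)p_k\big|\to0.\tag{20}$$

*Direct pilot.* Let $\omega_{\rm PCA}$ be the limit of $-(1+\lambda m(\lambda))^{-1}$ as $\lambda\downarrow\sup\operatorname{supp}\mu$, and suppose $\omega>\omega_{\rm PCA}$. Let $(\hat\lambda,x)$ be the dominant eigenpair of $S$, and put $\check m(z)=(N-1)^{-1}\sum_{i\ge2}(\lambda_i(S)-z)^{-1}$. By Proposition 2 and equations (17)–(19) of Couillet and McKay, $\varrho$ has a positive limit and
$$\hat\omega=-\frac1{1+\hat\lambda\check m(\hat\lambda)},\qquad \hat\varrho=-\frac{\check m(\hat\lambda)}{\hat\omega\,[\check m(\hat\lambda)+\hat\lambda\check m'(\hat\lambda)]}$$
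are strongly consistent. The component of $x$ orthogonal to $u$ is uniformly oriented. Hence (20) holds a.s., by (26) below and concentration on the sphere.

*Search pilot.* Below $\omega_{\rm PCA}$ we look for an outlier over a grid. Du et al. (2026) use such a search for two-view models. At level $\ell=2,3,\dots$, consider the pairs
$$A\propto\sum_kj_kP_k,\qquad B\propto f(S),\qquad\tau(A)=\tau(B)=1.$$
Here $j_k\in\{1,\dots,\ell\}$. The function $f$ takes values in $\{1,\dots,\ell\}$ at the knots $0,1/\ell,2/\ell,\dots,\ell$, is linear between knots, and is constant beyond them. Keep the pairs with $\sigma_A\sigma_B\le1-1/\ell$. They are $\ell$-admissible.

Stop at the first pair for which $B_\circ A_\circ$ has a real eigenvalue $\zeta\ge1$. Let $x$ be a corresponding unit eigenvector. Put $x'=A_\circ x/\zeta$ and $\xi_j=x'^*(S^j)_\circ x'$, and define
$$\hat\omega=\frac{\xi_2}{\xi_1\tau(S)}-\frac{\tau(S^2)}{\tau(S)^2}-1,\qquad\hat\varrho=\frac{(x^*x')^2\,\hat\omega\,\tau(S)}{\xi_1}.\tag{21}$$

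**Proposition 4.** *Under (10), almost surely, the stopping level is bounded for large $N$, $\hat\omega\to\omega$, and $\sum_k|\hat a_k-a_k|\to0$.*

*Proof.* To bound the level, it suffices to treat subsequences along which $(s_N,t_N)$ converges. Take the oracle matrix $A$, and the oracle function $b$ at the limit point. Replace $b$ by $1+(1+\epsilon)(b-1)$. For small $\epsilon$ this function is still bounded below by a positive constant. By the remarks after (13), we now have $\alpha\beta\to1+\epsilon$ and $\limsup\sigma_A\sigma_B<1$.

Approximate this function in $L^2(\tilde\mu)$, and hence in $L^2(\mu)$, by a positive continuous function. Then approximate that function on $[0,C_0]$, and the matrix $A$, uniformly by multiples of grid elements. By Proposition 1, some fixed level eventually contains a retained pair with $\liminf\alpha\beta>1$.

For this pair, Proposition 3(a) gives $\lambda_1(\Gamma(A,B))>1$, whereas $\lambda_1(\Gamma(I,B))<1$. Thus $\Gamma(I+rA_\circ,B)$ has the eigenvalue $1$ for some $r\in(0,1)$. The identity
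$$\det\big(I-\Gamma(I+rA_\circ,B)\big)\det B=\det(I-rB_\circ A_\circ)$$
shows that the search stops no later than this level.

Now take the pair at which it stops, and replace $A$ by $I+A_\circ/\zeta$. The pair remains admissible, and $A\succeq I/\ell$. We have $x'=A_\circ x$ and $x=B_\circ x'$, so $\Gamma A^{1/2}x=A^{1/2}x$. Proposition 3(b) gives $\alpha\beta\to1$, and so $\alpha$ is bounded away from zero. Part (c), with $(\theta_1,\theta_2)=(1,\alpha)$, gives
$$(x,x')=\pm(x_1,x_2)/\|x_1\|+o(1).$$
By (17), $\varrho=(1+w_1)^{-1}+o(1)$ is bounded below, (20) holds, and
$$x^*x'=\varrho\alpha+o(1),\qquad\xi_j=\varrho\alpha^2\langle(S^j)_\circ\rangle+o(1).$$
Inserting these relations and (5) into (21) gives $\hat\omega\to\omega$ and $\hat\varrho-\varrho\to0$. ∎

### 3.4. A bound on all estimators

Let $\mathcal O=\{u':\|P_ku'\|^2=a_k\text{ for all }k\}$. In the *randomized model*, $u$ is uniform on $\mathcal O$, and $T$ is replaced by $OTO^*$ with $O$ an independent Haar orthogonal matrix. The second change does not affect the law of $S$.

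**Proposition 5.** *Suppose $0\notin\operatorname{supp}\nu$. In the randomized model, let $\mathcal U$ be a list of $e^{o(N)}$ unit vectors computed from $Y$. For every $\epsilon>0$,*
$$\mathbb P\Big(\max_{v\in\mathcal U}|u^*v|^2\ge q_N+\epsilon\Big)\to0.$$

*Proof.* By Lemma 1(d), it suffices to fix $\kappa>0$ and prove the bound with $1-\chi$ in place of $q_N$, where $\chi$ comes from (7). We may assume $\chi\ge\epsilon$, since otherwise the event is empty. Then $s,t\ge\kappa$ are bounded.

We give the estimator the additional observation $y=\kappa u+\sqrt\kappa\,\gamma$. Such a perturbation is a standard device; see Lelarge and Miolane (2019). The plan is to dominate the posterior law of $u$ by an explicit Gaussian law. All error terms below are in probability.

*Step 1: the Gaussian law.* We may take $\psi$ bounded and $\tilde\mu$-a.e. continuous. Indeed, if $c\le1$, neither $\mu$ nor $\tilde\mu$ has an atom at zero, and (4) applies. If $c>1$, the nonzero eigenvalues of $S$ stay away from zero, and $\psi$ may be taken constant near zero.

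Let $(A,b)$ be the oracle pair and $B=b(S)/\tau(b(S))$. By Proposition 1, (13) holds for $(A,B)$ up to $o(1)$. In particular $\sigma_A\sigma_B\le(1-\kappa/s)(1-\kappa/t)+o(1)$, so the pair is admissible for a fixed $M$ with probability tending to one.

Apply Proposition 2(a) and (18) with $(\theta_1,\theta_2,d)=(s,t,0)$, so that $\theta_0=\kappa$. Every vector can be written as $re+e'$ with $e'\perp A^{1/2}u$. By (15) and (18),
$$(re+e')^*(I-\Gamma)(re+e')\ge\kappa^2r^2+\delta\|e'\|^2-o(r^2+\|e'\|^2).$$
Hence $I-\Gamma$ is positive definite with bounded inverse. Define
$$V=\chi A^{1/2}(I-\Gamma)^{-1}A^{1/2},\qquad G=\mathcal N(Vy,V/N),\qquad G_0=\mathcal N(0,\chi A/N).$$
Completing the square on the range of $A$ gives
$$\frac{dG}{dG_0}(x)\propto\exp\Big(\frac N{2\chi}x^*(I-B^{-1})x+Ny^*x\Big).\tag{22}$$

*Step 2: its typical points.* Take $(\theta_1,\theta_2,d)=(s,t,\sqrt\kappa)$. By (13) and (14), $(w_1,w_2)=(s,t)+o(1)$. By (18),
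$$Vy=\chi Ax_1+o(1)=\chi Bx_2+o(1).$$
Next take $(\theta_1,\theta_2,d)=(0,0,1)$. Since $V$ is independent of $\gamma$, (17) and (18) give
$$\tau(DV)=\gamma^*DV\gamma+o(1)=\chi\tau(DA)+o(1).$$
The relation between the outer terms is uniform over bounded $D\in\mathcal D$, because the worst $D$ depends only on $S$. In the same way, $\tau(f(S)V)=\chi\tau(f(S)B)+o(1)$.

Using (17), and then (12) twice, we obtain
$$\begin{aligned}\mathbb E_G[x^*Dx]&=\chi^2\big[s^2\langle DA^2\rangle+s\tau(DA^2)\big]+\chi\tau(DA)+o(1)\\&=\chi s\langle DA\rangle+\chi\tau(DA)+o(1)=\langle D\rangle+o(1).\end{aligned}$$
With $D=I$, the first term shows that $\|Vy\|^2=1-\chi+o(1)$. The same calculation with $B$ gives $\mathbb E_G[x^*f(S)x]\to\int f\,d\tilde\mu$ for bounded continuous $f$.

The Gaussian Poincaré inequality gives $\operatorname{Var}_G(x^*f(S)x)=O(1/N)$ and $\operatorname{Var}_G\|P_kx\|^2\le4\|V\|\,\mathbb E_G\|P_kx\|^2/N$. The standard deviations of the $\|P_kx\|^2$ therefore sum to $O(\sqrt{K/N})$. Define
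$$\Pi x=\sum_{k:\,a_k>0}\sqrt{a_k}\,\frac{P_kx}{\|P_kx\|}\in\mathcal O.$$
Under $G$ we then have $\|x-\Pi x\|^2\le\sum_k|\|P_kx\|^2-a_k|\to0$.

For a sequence $\epsilon_N\downarrow0$, let $\mathcal T$ be the set of $u'\in\mathcal O$ for which the spectral measure of $S$ in the direction $u'$ is within Lévy distance $\epsilon_N$ of $\tilde\mu$. Put
$$\mathcal X=\{x:\|x-\Pi x\|\le\epsilon_N,\ \Pi x\in\mathcal T\}.$$
If $\epsilon_N$ decreases slowly enough, then $u\in\mathcal T$ and $G(\mathcal X)\ge1/2$ with probability tending to one.

*Step 3: comparison.* Let $\pi$ be the uniform law on $\mathcal O$. By Lemma 4, the log posterior density with respect to $\pi$ equals $\text{const}+Ny^*u'+o(N)$, uniformly on $\mathcal T$.

The matrix $B^{-1}$ is affine in $\psi(S)$, and $u'^*\psi(S)u'\to1$ uniformly on $\mathcal T$. So the logarithm of (22) equals $\text{const}+Ny^*\Pi x+o(N)$, uniformly on $\mathcal X$. Under $G_0$, the vector $\Pi x$ has law $\pi$ and is independent of $\|x-\Pi x\|$. For $\mathcal E\subset\mathcal T$, it follows that
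$$\mathbb P(u\in\mathcal E\mid Y,y)\le e^{o(N)}\frac{\int_{\mathcal E}e^{Ny^*u'}d\pi}{\int_{\mathcal T}e^{Ny^*u'}d\pi}\le e^{o(N)}\frac{G(\mathcal X\cap\Pi^{-1}\mathcal E)}{G(\mathcal X)}.\tag{23}$$

Take $\mathcal E=\{u'\in\mathcal T:\max_{v\in\mathcal U}|v^*u'|^2\ge1-\chi+\epsilon\}$. Under $G$, each $v^*x$ is Gaussian, with variance $O(1/N)$ and squared mean at most $1-\chi+o(1)$. A union bound over $\mathcal U$ shows that the right side of (23) is exponentially small. ∎

### 3.5. Proposed algorithm

**Algorithm 1** (Block-weighted PCA). The inputs are $Y$, the partition and a resolution $\eta>0$.

1. Compute $\hat\omega$ and the $\hat a_k$ from the direct pilot, or from the search pilot restricted to levels $\ell\le1/\eta$.
2. Define $\hat\psi$ by (3), with $\hat\omega$ and $\hat m(z)=\tau((S-z)^{-1})$ in place of $\omega$ and $m$.
3. Define $\hat g$ by (6) with the $\hat a_k$, and put $\hat h(t)=1/\tau((\hat\psi(S)+t)^{-1})-1-t$. Let $(\hat s,\hat t)$ be the positive solution of $t=\hat g(s)$, $s=\hat h(t)$ with largest $t$.
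4. Put $R=\sum_k\hat a_k(p_k+\hat s\hat a_k)^{-1}P_k$, and compute the dominant eigenvector $\hat e$ of
$$R^{1/2}\big[(1+\hat s)I-\hat\psi(S)\big]R^{1/2}.\tag{24}$$
5. Return $\hat u=R^{1/2}\hat e/\|R^{1/2}\hat e\|$ and $\hat q=(\hat s+\hat t)/(1+\hat s+\hat t)$.

If a step is undefined, return the dominant eigenvector of $S$ and $\hat q=0$.

**Theorem 1 (Asymptotic optimality among all estimators).** *Let $K=o(N)$, and let $q_N$ be given by (8).*

*(i) Under (10), Algorithm 1 with the search pilot satisfies, almost surely,*
$$\lim_{\eta\downarrow0}\ \limsup_{N\to\infty}\Big(\big||u^*\hat u|^2-q_N\big|+|\hat q-q_N|\Big)=0.\tag{25}$$
*If in addition $\omega>\omega_{\rm PCA}$, the same holds with the direct pilot.*

*(ii) If $0\notin\operatorname{supp}\nu$, every unit-norm estimator $\tilde u(Y)$ satisfies*
$$\inf_{u'\in\mathcal O,\ O\in O(n)}\mathbb E_{u',\,OTO^*}|u'^*\tilde u|^2\le q_N+o(1).$$
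*This holds even if $\tilde u$ depends on $\omega$, the $a_k$ and the eigenvalues of $T$.*

*Proof.* Part (ii) follows from Proposition 5, since an infimum is at most an average.

For (i), fix a realization on which Propositions 1–3 hold and the pilot is consistent. For small $\eta$, the restriction $\ell\le1/\eta$ is eventually inactive. If (25) fails, there are $\epsilon>0$ and $\eta_j\downarrow0$ such that, for each $j$, the error exceeds $\epsilon$ for infinitely many $N$.

For fixed $\eta$, the function $\hat\psi$ converges uniformly to $\psi_\eta$ on $[0,C_0]$, with bounded derivative. By Proposition 1, we can choose these bad indices $N_j$ so large that the following hold along $(N_j,\eta_j)$:

- $\sum_k|\hat a_k-a_k|\to0$;
- on $[0,C_0]$, the function $\hat\psi$ is $N^{1/4}$-Lipschitz and lies in $[0,L+1]$;
- the spectral measures of $\hat\psi(S)$ under $\tau$ and $\langle\cdot\rangle$ converge to the laws of $\psi$ under $\mu$ and $\tilde\mu$.

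By Lemma 1, we may also assume that $t_N\to t_\infty>0$ and that $g$ converges locally uniformly on $(0,\infty)$ to a positive concave function $g_\infty$.

We have $\hat h\to h$ locally uniformly. The inequality
$$\Big|\frac{\hat a_k}{p_k+s\hat a_k}-\frac{a_k}{p_k+sa_k}\Big|\le\frac{|\hat a_k-a_k|}{p_k+sa_k}$$
shows that the errors in the block weights vanish on average, under both $(p_k)$ and $(a_k)$. In particular $\hat g\to g_\infty$ locally uniformly. The function $\hat g\circ\hat h$ is bounded by $\hat g(L)$ wherever $\hat h>0$. The function $g_\infty(h(t))/t$ decreases strictly and equals one at $t_\infty$. Hence $\hat t$ exists eventually and tends to $t_\infty$. It follows that $\hat s-s_N\to0$ and $\hat q-q_N\to0$.

Put $\hat\chi=1-\hat q$, $\hat A=R/\hat\chi$ and $\hat B=(\hat\psi(S)+\hat t)^{-1}/\hat\chi$. Both matrices have normalized trace one, and (24) equals $\Gamma(\hat A,\hat B)$. The six numbers $\alpha,\sigma_A,v_A,\beta,\sigma_B,v_B$ of this pair differ by $o(1)$ from those of the oracle pair with $\kappa=0$. The pair is therefore admissible for a fixed $M$, and $\alpha\beta\to1$.

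Apply Proposition 3(c) with $(\theta_1,\theta_2)=(s,t)=(s_N,t_N)$. It gives $\hat u=\pm\hat Ax_1/\|\hat Ax_1\|+o(1)$. By (13) and (14), $w_1=s+o(1)$. With $A$ the oracle matrix, (17) and (12) now give
$$u^*\hat Ax_1=s+t+o(1),\qquad\|\hat Ax_1\|^2=s^2\langle A^2\rangle+s\tau(A^2)+o(1)=\frac{s+t}\chi+o(1).$$
Thus $|u^*\hat u|^2=\chi(s+t)+o(1)=q_N+o(1)$. This contradicts the choice of the $N_j$. ∎

### 3.6. Practical considerations

**Remark 1 (Cost).** With the direct pilot, Algorithm 1 needs two eigendecompositions and the solution of one scalar equation, for any $K=o(N)$. With the search pilot it needs $e^{O(K)}$ eigendecompositions, which is polynomial in $N$ if $K=O(\log N)$. The constants in the search are very large, so its role is to establish attainability.

**Remark 2 (Resolution).** The resolution $\eta$ is the only tuning parameter. By (25), every sufficiently small fixed value loses at most a prescribed amount of alignment. Letting $\eta$ decrease slowly with $N$ removes the loss.

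### 3.7. Connection to BlockPCA

For a union $\mathcal I$ of blocks, let $\hat u^e_{\mathcal I}$ be the dominant eigenvector of the corresponding submatrix of $S$, padded with zeros. Theorem 1 of Couillet and McKay takes $\max_{\mathcal I}|u^*\hat u^e_{\mathcal I}|^2$ as its target. Their use of several partitions is covered by passing to the common refinement.

The law of this maximum is unchanged in the randomized model, and there are $2^K=e^{o(N)}$ unions. If $0\notin\operatorname{supp}\nu$, Proposition 5 therefore gives, for every deterministic $(u,T)$,
$$\max_{\mathcal I}|u^*\hat u^e_{\mathcal I}|^2\le q_N+o_P(1).$$
Under (10), Algorithm 1 is thus asymptotically at least as accurate as the best selection made with knowledge of $u$. The next result shows that neither target can be reached in general when $K$ is proportional to $N$, however small the ratio.

**Proposition 6.** *Fix $c>0$ and a block size $J$, and let $T=I$ and $K=N/J$. There are $\omega$ and a law for $u$ such that, along multiples $K$ of $J+2$, (10) holds and the best selection has alignment bounded away from zero, but every estimator has alignment tending to zero in probability.*

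*Proof.* We use the sub-Gaussian second moment method of Perry et al. (2018). Let $\phi=(J+1)/(J+2)$ and $c\phi<\omega^2<c$. Choose $\phi K$ blocks uniformly, and place on them independent, uniformly oriented vectors of squared norm $1/(\phi K)$. PCA on these blocks is above its threshold $\sqrt{c\phi}$. Hence $\liminf q_N>0$ by the preceding display. Also $\Delta_N=1-\phi$, so (10) holds.

Write $Y=\sqrt\omega\,uv^*+Z$, where $v$ and $Z$ have independent $\mathcal N(0,1)$ entries. Let $(u',v')$ be an independent copy of $(u,v)$, with expectation $\mathbb E'$, and put $\rho=u^*u'$.

Suppose first that blocks are included independently with probability $\phi$. Then $\phi K\rho$ is a sum of $K$ independent symmetric variables, with moments of order $2j$ equal to
$$\frac{\phi^2(2j-1)!!}{J(J+2)\cdots(J+2j-2)}\le(2j-1)!!\Big(\frac{\phi^2}J\Big)^j.$$
The inequality uses $\phi^2\ge J/(J+2)$. So $\rho$ is sub-Gaussian with variance parameter $1/N$. Conditioning on the two support sizes gives $\mathbb P(|\rho|\ge r)\le2(K+1)^2e^{-Nr^2/2}$ under the actual law, also conditionally on $u$.

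Let $\Lambda(u',v')$ be the likelihood ratio with respect to pure noise. Integrating over $Z$ and $v'$ gives
$$\mathbb E_Z\mathbb E'\big[\Lambda\,1_{|\rho|>\epsilon}\big]=\mathbb E'\big[e^{\omega^2\rho^2\|v\|^2/2}1_{|\rho|>\epsilon}\big].$$
Since $\omega^2\|v\|^2/N\to\omega^2/c<1$, this is at most $e^{-2\delta N}$ for some $\delta>0$, with probability tending to one. On the other hand, $\mathbb P(\mathbb E'\Lambda\le e^{-\delta N})\le e^{-\delta N}$. Therefore a posterior sample $u''$ satisfies $u^*u''\to0$ in probability. For any estimator,
$$\mathbb E|u^*\tilde u|^2\le\mathbb E\big\|\mathbb E[uu^*\mid Y]\big\|_F\le\big(\mathbb E|u^*u''|^2\big)^{1/2}\to0.\qquad∎$$

## 4. Examples

*Uncorrelated samples.* Let $T=I$ and $\zeta=1+\lambda m$. Equation (2) becomes $\lambda=1+c-c\zeta-1/\zeta$. On the bulk, $|\zeta|^2=1/c$ and $2c\operatorname{Re}\zeta=1+c-\lambda$. Then (4) gives
$$\psi(\lambda)=1+\frac\omega c-\frac{\omega\lambda}{c(1+\omega)},$$
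and this formula is also valid at the atoms of $\tilde\mu$. So the filter is affine. Using (2) again, the second equation of (7) becomes $s=\omega^2q_N/(c(1+\omega q_N))$. With $\Omega_k=\omega a_k$ and $c_k=cp_k$, a positive value of $F=\omega q_N$ solves
$$\sum_k\frac{\Omega_k^2}{c_k+(c_k+\Omega_k)F}=1.$$
In the variable $F/(1+F)$, this is the known equation for optimally weighted PCA, with threshold $\sum_k\Omega_k^2/c_k>1$ (Hong et al., 2023; Baharav et al., 2025).

*Correlated samples.* Let $c=\omega=2$, and let $u$ be supported on one of $K\ge6$ equal blocks, with $K$ fixed. Then $g(s)=(K-1)s$. If $0\notin\operatorname{supp}\nu$, we have $\mu\{0\}=1/2$ and $\tilde\mu\{0\}=1/4$. Jensen's inequality on $(0,\infty)$ gives
$$\int\frac{d\mu}{\psi+t}\le\frac12\Big(\frac1{2+t}+\frac1{2/3+t}\Big),\qquad\text{so}\qquad h(t)\ge\frac t{4+3t}.$$
Hence $t_N\ge(K-5)/3$, and for every such $\nu$,
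$$q_N\ge\frac{K-5}{K-2}.$$

Now take $\nu=(1-\epsilon)\delta_\epsilon+\epsilon\delta_1$ with $\epsilon=1/(8K)$. A union of blocks has aspect ratio $\bar c\ge2/K$. Let $m$ solve (2) with $\bar c$ in place of $c$. To the right of the bulk, $\bar c\int r^2m^2(1+\bar crm)^{-2}\nu(dr)\le1$. By continuity from infinity, $0<-\bar cm<1$ there. These two facts give
$$|1+\lambda m(\lambda)|\le\sqrt{\epsilon/\bar c}+\epsilon/\bar c\le5/16.$$
The PCA threshold of every union is thus at least $16/5>\omega$. Every selection has vanishing alignment, while Algorithm 1 attains at least $(K-5)/(K-2)$ in the sense of (25).

## 5. Discussion and future perspectives

The vector $u$ is unevenly distributed in two ways: over the blocks, and over the spectrum of $S$. Condition (9) says that recovery depends on the product of these two imbalances. Selection reduces the first to a binary choice, and it sees the second only through a top eigenvalue. The matrix (24) uses both in full.

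Theorem 1 has three limits. First, we have not proved attainability when $\Delta_N\to0$ or $\Delta_N\to1$, although the upper bound covers these cases. Second, the upper bound requires $0\notin\operatorname{supp}\nu$, whereas attainability does not. Third, for $\omega\le\omega_{\rm PCA}$ and $K\gg\log N$, our algorithm does not run in polynomial time, and we do not know whether an efficient one exists. Several spikes and non-Gaussian data are natural further directions.

## 6. Technical lemmas

**Lemma 1 (The scalar system).**

*(a) The functions $g$ and $h$ are concave and nondecreasing, $0<h\le L$, and $h(t)/t$ is strictly decreasing. Moreover,*
$$\frac{4\Delta_N^2s}{1+s}\le g(s)\le\frac{(1+s)\Delta_N}{1-\Delta_N}.$$

*(b) System (7) has at most one positive solution. One exists if $\kappa>0$. For $\kappa=0$, one exists exactly when (9) holds, with $0\cdot\infty=0$.*

*(c) Under (10), $(s_N,t_N)$ eventually lies in a compact subset of $(0,\infty)^2$.*

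*(d) If $t_{N,\kappa}$ denotes the solution for $\kappa>0$, then $\limsup_{\kappa\downarrow0}\sup_N[Q(t_{N,\kappa})-q_N]\le0$.*

*Proof.* (a) Both functions have the form $1/\chi(s)-1-s$, where $\chi(s)=\int pa/(p+sa)$ for two probability densities $p$ and $a$. For $h$, these are $\psi$ and $1$ with respect to $\tilde\mu$. By Cauchy–Schwarz, $1/\chi(s)$ is the minimum of $\int f^2(p+sa)/(pa)$ over $f$ supported on $\{pa>0\}$ with $\int f=1$. It is therefore concave. Expanding the square gives
$$\frac1{\chi(s)}-1-s=\frac s{(1+s)\chi(s)}\int\frac{(a-p)^2}{p+sa}.$$
So both functions are nonnegative, and hence nondecreasing. The lower bound on $g$ and the positivity of $h$ follow from Cauchy–Schwarz and $(1+s)\chi(s)\le1$. The upper bounds follow from $pa/(p+sa)\ge\min(p,a)/(1+s)$ and from $\psi\le L$.

By concavity, $h(t)/t$ is nonincreasing. If it were constant on an interval, the analytic function $h$ would be linear. This contradicts $0<h\le L$.

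(b) By (a), the function $t\mapsto[g(h(t)+\kappa)+\kappa]/t$ is either identically zero or strictly decreasing to zero. For $\kappa>0$, its limit at $0$ is infinite. For $\kappa=0$, the last display and monotone convergence show that this limit is the left side of (9). Note also that $Q(0)=\tilde\mu\{\psi=0\}$, so $Q(0)>0$ makes the integral in (9) infinite. For $\Delta_N>0$, it follows that $q_N>0$ is equivalent to (9).

(c) A positive solution exists for large $N$. We have $s_N\le L$ and $t_N\le g(L)$, while $s_N+t_N=q_N/(1-q_N)$ is bounded below. The lower bound on $g$ then bounds $t_N$ below, and $s_N=h(t_N)$ is bounded below as well.

(d) Fix $0<t'<t''$. If $t_{N,\kappa}\ge t''$, then $g(h(t'')+\kappa)\ge t''-\kappa$. By concavity,
$$g(h(t'))\ge\frac{h(t')\,(t''-\kappa)}{h(t'')+\kappa}.$$
The right side does not depend on $N$, and it exceeds $t'$ for small $\kappa$. Hence $t_N\ge t'$. Apply this to consecutive points of a finite grid on which the bounded continuous function $Q$ has small increments. ∎

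In the next two lemmas, $(A,B^0)$ is a deterministic sequence of $M$-admissible pairs, $U$ is Haar distributed on $\mathbb G$, and $B=UB^0U^*$. The test matrices for $z_2$ are likewise $UD^0U^*$, with $D^0$ deterministic and bounded. This is the real form of the vortex model of Cébron and Gilliers (2022). The use of centered products such as $B_\circ A_\circ$ to study free sums goes back to Haagerup (1997).

**Lemma 2 (Spectral gap).** *Inequality (15) holds with probability tending to one.*

*Proof.* We begin with an inequality in the spirit of Lehner (1999). Let $\mathsf a,\mathsf b$ be free, positive and invertible, with traces at most $\vartheta$. Then $\mathsf a^{-1}+\mathsf b^{-1}\ge1/\vartheta$.

To see this, work in the free product Hilbert space. Let $E$ project onto the span of the vacuum and the reduced words whose first letter comes from the algebra of $\mathsf b$. Then $E\mathsf aE=\tau(\mathsf a)E$, so $\|\mathsf a^{1/2}E\mathsf a^{1/2}\|\le\vartheta$, that is, $E\le\vartheta\mathsf a^{-1}$. In the same way $1-E\le\vartheta\mathsf b^{-1}$. Adding the two bounds proves the inequality.

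Next let $A',B'$ be deterministic symmetric operators on $u^\perp$, with spectra in a fixed compact subset of $(0,\infty)$ and normalized traces at most $\vartheta+o(1)$. We claim that
$$\lambda_{\min}(A'^{-1}+UB'^{-1}U^*)\ge1/\vartheta-o_P(1).$$
Pass to a subsequence along which both spectral distributions converge, and let $G_1,G_2$ be independent normalized GOE matrices on $u^\perp$. For each $\epsilon>0$ there is a positive continuous $\varphi_1$, with semicircle integral at most $\vartheta+\epsilon$, such that $\varphi_1(\lambda_i(G_1))\ge\lambda_i(A')$ for all $i$ with probability tending to one. To construct it, extend the limiting quantile function beyond $1$ by the spectral upper bound, and shift it slightly to the left. Then take a close continuous strict majorant, and compose it with the semicircle distribution function. Choose $\varphi_2$ likewise for $B'$.

GOE eigenvector matrices are Haar distributed, so it suffices to bound $\varphi_1(G_1)^{-1}+\varphi_2(G_2)^{-1}$ from below. Schultz (2005) proved that the norm of every polynomial in independent GOE matrices converges a.s. to its norm at free semicircular variables. Polynomial approximation and the free inequality now prove the claim.

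Take $\epsilon$ small in terms of $M$, and put $\tilde A=A+\epsilon^2I$. Let $A'^{-1}$ and $B'^{-1}$ be the compressions to $u^\perp$ of
$$\tilde A^{-1}-\frac{\epsilon}{1+\sigma_A}I\qquad\text{and}\qquad(B^0)^{-1}-\frac{\epsilon}{1+\sigma_B}I.$$
By Taylor expansion and interlacing, $A'$ and $B'$ have normalized traces $1+\epsilon+O(\epsilon^2)+o(1)$. The claim bounds the compression of $H=\tilde A^{-1}+B^{-1}-I$ to $u^\perp$ from below by
$$\epsilon\,\frac{1-\sigma_A\sigma_B}{(1+\sigma_A)(1+\sigma_B)}-O(\epsilon^2)-o_P(1).$$
The fraction is at least $M^{-3}$. Since $H$ is bounded, it follows that $H\succeq\delta_1I-C_1uu^*$ with probability tending to one, for positive constants depending only on $M$.

Finally, let $\|e\|=1$ and $x=A^{1/2}e$. Since $x^*\tilde A^{-1}x\le1$,
$$1-e^*\Gamma e\ge x^*Hx\ge\delta_1\|x\|^2-C_1(u^*x)^2.$$
Also $1-e^*\Gamma e\ge1-\|x\|^2$. Adding $\delta_1$ times this inequality to the previous one gives (15). ∎

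**Lemma 3 (The linear system).** *For deterministic $\theta_1,\theta_2,d\in[-M,M]$, there are vectors $z_1,z_2$ that satisfy (16)–(17) in probability.*

*Proof.* We use the Haar conditioning technique, as in Rangan et al. (2019). Passing to a subsequence, assume that all scalar parameters converge. Define
$$\begin{aligned}l_0&=\theta_1(A_\circ-\alpha I)u+dA_\circ\gamma,&l_{j+1}&=A_\circ r_j,\\ r_0&=\theta_2(B_\circ-\beta I)u+dB_\circ\gamma,&r_{j+1}&=B_\circ l_j,\end{aligned}$$
and define nonnegative scalars by
$$\bar l_0^2=\theta_1^2v_A+d^2\sigma_A,\quad\bar r_0^2=\theta_2^2v_B+d^2\sigma_B,\quad\bar l_{j+1}^2=\sigma_A\bar r_j^2,\quad\bar r_{j+1}^2=\sigma_B\bar l_j^2.$$
Fix $J$. We claim that there are independent standard vectors $\gamma',\gamma_j,\gamma_j'$, also independent of $\gamma$, such that for $j\le J$,
$$U^*\gamma=\gamma'+o(1),\qquad r_j=\bar r_j\gamma_j+o(1),\qquad U^*l_j=\bar l_j\gamma_j'+o(1).$$

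Expose $U^*\gamma$ first, and then $r_0,U^*l_0,r_1,U^*l_1,\dots$ in this order. Each step applies $U$ or $U^*$ to a vector that is already known, because
$$U^*r_0=\theta_2(B^0_\circ-\beta I)u+dB^0_\circ U^*\gamma,\qquad U^*r_{j+1}=B^0_\circ U^*l_j.$$
Given the past, $U$ acts uniformly between the orthogonal complements of the two exposed spans, which contain $u$ and have bounded dimension. So a known vector that is asymptotically orthogonal to the span on its side is sent to its norm times a fresh standard vector, up to $o(1)$.

Vectors of vanishing norm need not be exposed. It is therefore enough to check pairwise asymptotic orthogonality, which keeps the Gram matrices nondegenerate. For $l_0$ and $U^*r_0$, it follows from the definitions of $\alpha,\beta$ and from $\tau(A_\circ)=\tau(B_\circ)=0$. Next, $l_{j+1}=\bar r_jA_\circ\gamma_j+o(1)$. Up to $o(1)$, every exposed vector on its side other than $r_j$ is independent of $\gamma_j$, and $\gamma_j^*A_\circ\gamma_j=o(1)$. The same argument applies to $U^*r_{j+1}=\bar l_jB^0_\circ\gamma_j'+o(1)$. The norms agree with the scalar recursion by concentration of quadratic forms. This proves the claim.

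Set $z_1=d\gamma+\sum_{j\le J}r_j$ and $z_2=d\gamma+\sum_{j\le J}l_j$. The errors in (16) are $l_{J+1}$ and $r_{J+1}$. Their limiting norms decay geometrically in $J$, since $\sigma_A\sigma_B\le1-1/M$. The numbers $d^2+\sum_{j\ge0}\bar r_j^2$ and $d^2+\sum_{j\ge0}\bar l_j^2$ solve (14).

The claim thus gives (17), up to a geometrically small error. It is uniform over $\mathcal D$ because, for independent standard vectors $\gamma,\tilde\gamma$, Cauchy–Schwarz gives
$$\mathbb E\sum_k\Big(\big|\|P_k\gamma\|^2-p_k\big|+|\gamma^*P_k\tilde\gamma|+|u^*P_k\gamma|\Big)\le4\sqrt{K/N}.\tag{26}$$
Letting $J$ grow slowly with $N$ completes the proof. ∎

**Lemma 4 (Continuity of the likelihood).** *Let $0\notin\operatorname{supp}\nu$, and let $\mathcal L(u')$ be the log likelihood of a unit vector $u'$ in the randomized model. Consider any data sequence with $\|S\|\le C_0$. If the spectral measures of $S$ in the directions $u'$ and $u''$ both converge to $\tilde\mu$, then $\mathcal L(u')-\mathcal L(u'')=o(N)$.*

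*Proof.* For large $n$ we have $T\succeq t_-I$, with $t_->0$ fixed. Put $\bar\omega=\omega/(1+\omega)$. Let $\lambda,\lambda',\lambda''\in\mathbb R^n$ be the ordered spectra of
$$Y^*Y/n,\qquad Y^*(I-\bar\omega u'u'^*)Y/n,\qquad Y^*(I-\bar\omega u''u''^*)Y/n.$$
Up to a common constant, $\mathcal L(u')=\Phi(\lambda')$ and $\mathcal L(u'')=\Phi(\lambda'')$, where
$$\Phi(x)=\log\int\exp\Big(-\frac n2\sum_ix_i\,[OT^{-1}O^*]_{ii}\Big)dO.$$
This function is convex and symmetric, and its partial derivatives lie in $[-n/(2t_-),0]$. At an ordered point, convexity and symmetry force the partial derivatives to be ordered as well. Integrating along the segment from $\lambda''$ to $\lambda'$ and summing by parts gives
$$|\Phi(\lambda')-\Phi(\lambda'')|\le\frac n{t_-}\max_j\Big|\sum_{i\le j}(\lambda_i'-\lambda_i'')\Big|.\tag{27}$$

By interlacing, the intervals $(\lambda_i',\lambda_i)$ are disjoint subsets of $[0,C_0]$. Let $\xi'$ be the indicator of their union, and define $\xi''$ likewise. We have
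$$\sum_{i\le j}\lambda_i'=\min_r\Big[jr+\sum_i(\lambda_i'-r)_+\Big],\qquad\sum_i(\lambda_i'-r)_+=\sum_i(\lambda_i-r)_+-\int_r^\infty\xi'.$$
So the maximum in (27) is at most $\sup_r|\int_r^\infty(\xi'-\xi'')|$.

For $z<0$, the matrix determinant lemma gives
$$-\int\frac{\xi'(x)}{x-z}\,dx=\sum_i\log\frac{\lambda_i'-z}{\lambda_i-z}=\log\big(1-\bar\omega\,u'^*S(S-z)^{-1}u'\big).$$
The right side has the same finite limit for $u'$ and $u''$. The functions $(x-z)^{-1}$ with $z<0$ span a dense subspace of $L^1[0,C_0]$, and $|\xi'-\xi''|\le1$. Hence $\int_r^\infty(\xi'-\xi'')\to0$ for every $r$. These integrals are 1-Lipschitz in $r$, so the convergence is uniform. By (27), $\mathcal L(u')-\mathcal L(u'')=o(N)$. ∎

## References

Baharav, T. Z., Nicol, P. B., Irizarry, R. A., Ma, R., 2025. Stacked SVD or SVD stacked? A random matrix theory perspective on data integration. arXiv:2507.22170.

Baik, J., Silverstein, J. W., 2006. Eigenvalues of large sample covariance matrices of spiked population models. Journal of Multivariate Analysis 97, 1382–1408.

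Barbier, J., Camilli, F., Mondelli, M., Xu, Y., 2024. Information limits and Thouless–Anderson–Palmer equations for spiked matrix models with structured noise. arXiv:2405.20993.

Behne, J. K., Reeves, G., 2022. Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity. In: AISTATS. arXiv:2106.11950.

Cébron, G., Gilliers, N., 2022. Asymptotic cyclic-conditional freeness of random matrices. arXiv:2207.06249.

Chen, Q., Skerk, R., Barbier, J., Camilli, F., Ma, J., Zhang, H., 2026. Information-theoretic limits for rectangular spiked matrix models with rotationally invariant noise. arXiv:2610.16797.

Couillet, R., McKay, M. Optimal block-sparse PCA for high dimensional correlated samples. Manuscript.

Du, H., Hu, H., Lepsveridze, S., 2026. Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.

Dudeja, R., Liu, S., Ma, J., 2024. Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise. arXiv:2405.18081.

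Haagerup, U., 1997. On Voiculescu's R- and S-transforms for free non-commuting random variables. Fields Institute Communications 12, 127–148.

Hong, D., Yang, F., Fessler, J. A., Balzano, L., 2023. Optimally weighted PCA for high-dimensional heteroscedastic data. SIAM Journal on Mathematics of Data Science 5, 222–250.

Johnstone, I. M., Lu, A. Y., 2009. On consistency and sparsity for principal components analysis in high dimensions. Journal of the American Statistical Association 104, 682–693.

Lehner, F., 1999. Computing norms of free operators with matrix coefficients. American Journal of Mathematics 121, 453–486.

Lelarge, M., Miolane, L., 2019. Fundamental limits of symmetric low-rank matrix estimation. Probability Theory and Related Fields 173, 859–929.

Meckes, E. S., 2019. The Random Matrix Theory of the Classical Compact Groups. Cambridge University Press.

Paul, D., 2007. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. Statistica Sinica 17, 1617–1642.

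Perry, A., Wein, A. S., Bandeira, A. S., Moitra, A., 2018. Optimality and sub-optimality of PCA I: Spiked random matrix models. The Annals of Statistics 46, 2416–2451.

Rangan, S., Schniter, P., Fletcher, A. K., 2019. Vector approximate message passing. IEEE Transactions on Information Theory 65, 6664–6684.

Schultz, H., 2005. Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. Probability Theory and Related Fields 131, 261–309.

Silverstein, J. W., Bai, Z. D., 1995. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. Journal of Multivariate Analysis 54, 175–192.

Silverstein, J. W., Choi, S.-I., 1995. Analysis of the limiting spectral distribution of large dimensional random matrices. Journal of Multivariate Analysis 54, 295–309.

Zhang, Y., Mondelli, M., 2024. Matrix denoising with doubly heteroscedastic noise: Fundamental limits and optimal spectral methods. arXiv:2405.13912.
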